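\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\mathbb F}
\newcommand{\1}{\mathbf 1}
\newcommand{\N}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\Rcat}{\mathfrak R^{\mathrm{cat}}_T}
\newcommand{\Rrule}{\mathfrak R^{\mathrm{rule}}_T}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}

\title{Adaptive Availability Erases Linear Structure:\\
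Linear Bandits with Fixed Catalogs or Known Menu Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptively chosen menus of $K\le d$ actions raise the minimax regret of $d$-dimensional linear bandits from $\widetilde\Theta(\sqrt{dT})$ to $\widetilde\Theta(K^{1/4}\sqrt{dT})$ \citep{jin2026}. The adversary behind that lower bound creates new feature vectors, and it reads the unknown parameter in order to do so. We show that a polynomial price of adaptivity survives the removal of either power. Throughout, $T\ge d^2$.

Our main result concerns a fixed, known catalog of $N$ actions, where the adversary decides only which actions are available. For $d\le N\le dK^{1/4}$, the minimax regret is $\widetilde\Theta(\sqrt{NT})$. Thus, on worst-case catalogs of up to $d^{5/4}$ actions, ignoring the features is optimal up to logarithmic factors. With larger menus we obtain a lower bound of order $d^{5/8}(\log N)^{3/8}\sqrt T$, up to logarithms in $d$, for $d^2\le N\le e^d$. The rate $\sqrt{dT\log N}$ suggested by a union bound over the catalog therefore fails by a power of $d$ whenever $d^{1+\epsilon}\le N\le\exp(d^{1-\epsilon})$. The proof uses survivorship bias to make an exactly linear model indistinguishable from a misspecified one.

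Our second result allows arbitrary features but requires the menu to be a deterministic function of the visible history, with the function known to the learner. The minimax regret is still $\widetilde\Theta(K^{1/4}\sqrt{dT})$.
\end{abstract}

\section{Introduction}\label{sec:intro}
In a linear contextual bandit, a learner repeatedly picks one of at most $K$ offered vectors in $\RR^d$ and receives a noisy linear reward. The features let it transfer information between actions, so that regret scales with $d$ and not with the total number of actions.

How well this works depends on how the menus are chosen. If they are \emph{oblivious}, meaning fixed before play, the minimax regret is $\sqrt{dT}$ up to logarithms in $K$ and $T$ \citep{auer2002,chu2011,li2019}. If they are \emph{adaptive}, meaning that they may react to past rewards, the classical bounds are $\widetilde O(d\sqrt T)$ \citep{abbasi2011} and $\widetilde O(\sqrt{dKT})$ \citep{foster2020}. \citet{jin2026} recently showed that the adaptive rate is $\widetilde\Theta(K^{1/4}\sqrt{dT})$ for $K\le d$.

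That lower bound relies on a strong adversary, which plants in each menu a newly generated vector correlated with the learner's current estimation error. The planted vector carries about $\sqrt K$ nats of information on the parameter. Adaptivity in applications is usually milder, in one of two ways.

First, the actions often come from a fixed list of $N$ items with known features, and only their availability changes. This is the linear version of sleeping bandits \citep{kleinberg2010}. Naming an item conveys at most $\log N$ nats, so the planted vector cannot be used, and one may hope that a union bound over the items restores regret $\sqrt{dT\log N}$. Second, the menus are often produced by a known procedure, such as a retrieval stage trained on the same data that the learner sees. Such a menu carries no new information on the parameter. This leads to the following question.
\begin{quote}
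Does the polynomial price of adaptivity disappear when the actions come from a small fixed catalog, or when the learner knows the rule that generates the menus?
\end{quote}
The answer is no in both cases.
\begin{enumerate}
\item \textbf{Fixed catalogs (Theorem~\ref{thm:catalog} and Corollary~\ref{cor:rates}).}
For $2\le K\le d\le N\le dK^{1/4}$, the minimax regret is $\widetilde\Theta(\sqrt{NT})$, which is the rate for $N$ unrelated arms. In particular, there is a catalog of at most $d^{5/4}$ vectors on which oblivious availability costs $\widetilde O(\sqrt{dT})$ and adaptive availability costs $\widetilde\Theta(d^{5/8}\sqrt T)$. A polynomial separation persists up to catalogs of size $\exp(d^{1-\epsilon})$.

\item \textbf{Known menu rules (Theorem~\ref{thm:rule} and Corollary~\ref{cor:rates}).}
For $2\le K\le d$, there is one deterministic rule, depending only on the visible history, against which every learner has worst-case regret $\Omega(K^{1/4}\sqrt{dT})$. Knowing the rule therefore does not improve the minimax rate beyond logarithmic factors.
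\end{enumerate}
Table~\ref{tab:comparison} places these results beside earlier ones. Our contribution is the lower bounds; the matching upper bounds are attained by existing algorithms.

\begin{table}[t]
\centering
\caption{Minimax regret for $2\le K\le d$ and $T\ge d^2$, up to logarithmic factors.}\label{tab:comparison}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}llccl@{}}
\toprule
Menus & Actions & Lower & Upper & Source of lower bound\\
\midrule
Oblivious & Arbitrary & $\sqrt{dT}$ & $\sqrt{dT}$ & \citet{chu2011}\\
Adaptive & Arbitrary & $K^{1/4}\sqrt{dT}$ & $K^{1/4}\sqrt{dT}$ & \citet{jin2026}\\
\midrule
Adaptive & Catalog, $d\le N\le dK^{1/4}$ & $\sqrt{NT}$ & $\sqrt{NT}$ & Theorem~\ref{thm:catalog}\\
Adaptive & Catalog, $N>dK^{1/4}$ & $K^{1/8}\sqrt{dT}$ & $K^{1/4}\sqrt{dT}$ & Theorem~\ref{thm:catalog}\\
Known rule & Arbitrary & $K^{1/4}\sqrt{dT}$ & $K^{1/4}\sqrt{dT}$ & Theorem~\ref{thm:rule}\\
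\bottomrule
\end{tabular}
\end{table}

\section{Problem Setting}\label{sec:model}
An unknown vector $\theta$ in the Euclidean unit ball $B_2^d$ is fixed in advance. Round $t\in[T]$ has three steps.
\begin{enumerate}
\item The environment displays a nonempty menu $\mathcal A_t\subset B_2^d$ of at most $K$ actions.
\item The learner selects $x_t\in\mathcal A_t$.
\item The learner receives $Y_t=x_t^\top\theta+\varepsilon_t$, with fresh independent noise $\varepsilon_t\sim\N(0,1)$.
\end{enumerate}
A menu can be padded to length $K$ by repeating an action, so this agrees with the model of \citet{jin2026}. The regret is
\[
R_T:=\sum_{t=1}^T\Bigl(\max_{x\in\mathcal A_t}x^\top\theta-x_t^\top\theta\Bigr).
\]
Let $H_{t-1}$ be the history of menus, actions and rewards before round $t$. A \emph{mechanism} $Q$ draws $\mathcal A_t$ from a distribution that depends on $(\theta,H_{t-1})$. We study two restrictions.

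\paragraph{Fixed catalog.}
A set $\cX\subset B_2^d$ of at most $N$ actions is announced before play, and every menu is a subset of $\cX$. Define
\[
\Rcat(d,K,N):=\sup_{|\cX|\le N}\ \inf_\pi\ \sup_{\theta\in B_2^d}\ \sup_Q\ \EE R_T,
\]
where $\pi$ ranges over learners and $Q$ over mechanisms with menus in $\cX$. Since $Q$ is chosen after $\theta$, the value is the same if mechanisms may read only the history. This is the usual non-oblivious adversary.

\paragraph{Known rule.}
A \emph{rule} is a deterministic map $F$ from histories to menus, with $\mathcal A_t=F(H_{t-1})$. It is announced before play and is the same for every $\theta$. Define
\[
\Rrule(d,K):=\sup_F\ \inf_\pi\ \sup_{\theta\in B_2^d}\ \EE R_T.
\]
Logarithms are natural. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides factors polylogarithmic in $d$ and $T$.

\section{High Level Ideas}\label{sec:ideas}
\subsection{Fixed Catalogs}
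Take many unit vectors in $\RR^r$ with pairwise inner products $O(r^{-1/2})$, and let the parameter be $\Delta$ times one of them, called the \emph{needle}. The needle has mean $\Delta$. Every other action has mean $O(\Delta/\sqrt r)$, which we call its \emph{leak}. If the leaks were zero, the learner would have to search the actions one at a time. This is the standard hard instance for misspecified linear bandits \citep{du2020,lsw2020}. In an exactly linear model the leaks are present, and together they identify the needle. Our adversary conceals them using availability alone.

\paragraph{Survivorship conceals a change of mean.}
Arrange the actions in \emph{lines}. A line consists of $L$ actions, scheduled for $L$ consecutive blocks of rounds, that share a private coordinate with a Gaussian coefficient. When a line passes to its next action, the mean reward changes by the difference $\delta$ of two leaks. Suppose that the old mean $v$ has posterior $\N(a,\tau^2)$. The adversary keeps the line with probability
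\[
e^{-p}\,\frac{\phi((v+\delta-a)/\tau)}{\phi((v-a)/\tau)},
\]
where $\phi$ is the standard normal density, and otherwise withdraws it permanently. This is rejection sampling. The line survives with probability $e^{-p}$, and given survival its \emph{new} mean $v+\delta$ has law $\N(a,\tau^2)$. Neither fact depends on $\delta$. To the learner, lines appear to have constant means and to vanish at random.

\paragraph{The exponent.}
Most lines must last $L$ blocks, so $p\asymp1/L$. A typical action is pulled about $\Delta^{-2}$ times, so we can maintain $\tau\asymp\Delta/\sqrt L$. The expression above is at most one with high probability when $|\delta|\lesssim p\tau\asymp\Delta L^{-3/2}$, up to a logarithm. Hence $r\approx L^3$ suffices. A group of $r$ lines contains one needle in $L$ blocks, so we display about $L$ groups together to have a needle in every block. This gives $K\approx L^4$. Repeating the construction on fresh coordinates gives $N\approx dL\approx dK^{1/4}$ actions that behave like unrelated arms.

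\paragraph{Large menus.}
Following \citet{jin2026}, we add $m$ independent copies on orthogonal coordinates and scale by $m^{-1/2}$. This multiplies the regret by $\sqrt m$ and leaves $d/m$ dimensions for each copy. The result is $\sqrt m\,(d/m)^{1/8}\sqrt{dT}$, with $m\approx\log K/\log d$.

\subsection{Known Menu Rules}
A Gaussian prior cannot work here. Under a known rule the posterior stays Gaussian, and a union bound over the $K$ displayed actions gives Bayesian regret $\widetilde O(\sqrt{dT})$ for $K\le d$, as in \citep{srinivas2010,russo2014}.

Instead, we split the parameter into groups of $r\asymp\sqrt K$ coordinates and draw each part from a public random code. The logarithm of the true codeword's prior weight is uniform over a range of length about $r$. As data accumulate, the posterior weight of the true codeword grows, and it passes the level $r^{-2}$ at an unpredictable time. The rule displays the codewords whose weight is currently near this level. With $r$ groups there are about $r^2$ of them, and one is true with constant probability. The rule cannot tell which one, and neither can the learner.

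\section{Lower Bounds}\label{sec:lower}
\begin{theorem}[Fixed catalogs]\label{thm:catalog}
There is a universal $c>0$ such that the following hold for all $d\ge2$ and $T\ge d^2$. If $2\le K\le d\le N$, then
\begin{equation}\label{eq:small}
\Rcat(d,K,N)\ge c\sqrt{T\min\bigl\{N,\ d\,(K/\log K)^{1/4}\bigr\}}.
\end{equation}
If $K\ge d$ and $N\ge dK$, then
\begin{equation}\label{eq:large}
\Rcat(d,K,N)\ge c\sqrt{dT}\left(\frac d{\log d}\right)^{1/8}
\min\left\{\frac{\log K}{\log d},\ \frac d{\log^2d}\right\}^{3/8}.
\end{equation}
\end{theorem}
The adversary in the proof follows a public schedule of menus. Its only adaptive move is to cancel scheduled actions before they are first offered.

Fix $\epsilon>0$ and leave the menu size unrestricted. Taking $K=d$ in \eqref{eq:small} when $N\le d^2$, and $K=\lfloor N/d\rfloor$ in \eqref{eq:large} otherwise, shows that the minimax regret exceeds $\sqrt{dT\log N}$ by a power of $d$ throughout $d^{1+\epsilon}\le N\le\exp(d^{1-\epsilon})$.

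The theorem also applies to kernel bandits with changing action sets. The linear kernel has information gain $\gamma_T=O(d\log T)$. Hence the regret can be $\widetilde\Omega(\gamma_T^{5/8}\sqrt T)$ on a known domain with fewer than $T$ points, and no algorithm extends the $\widetilde O(\sqrt{\gamma_TT})$ guarantee of \citet{valko2013} to adaptive availability.

\begin{theorem}[Known menu rules]\label{thm:rule}
There is a universal $c>0$ such that, for $2\le K\le d$ and $T\ge d^2$,
\[
\Rrule(d,K)\ge cK^{1/4}\sqrt{dT}.
\]
More precisely, there are a rule and a finitely supported prior on $B_2^d$ such that every learner, even one that knows both, has Bayesian regret at least $cK^{1/4}\sqrt{dT}$.
\end{theorem}
Appendix~\ref{app:theorems} derives both theorems from four lemmas, which are proved in Appendix~\ref{app:lemmas}.

\section{Algorithms}\label{sec:algorithms}
For a fixed catalog, discard the features and run UCB on the available actions, as in \citet{kleinberg2010}. An action that has been pulled $s\ge1$ times has index equal to its empirical mean plus $\sqrt{2\log(2NT^2)/s}$. An action that has never been pulled has index $+\infty$. The learner plays an available action of largest index. The following guarantee is standard; Appendix~\ref{app:upper} checks it for adaptive menus.

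\begin{proposition}\label{prop:ucb}
For $2\le N\le T$ and every mechanism, this algorithm has $\EE R_T\le C\sqrt{NT\log T}$, where $C$ is universal.
\end{proposition}

For arbitrary actions and $2\le K\le d\le T$, the algorithm Repair-IX of \citet{jin2026} has, against every mechanism,
\[
\EE R_T\le C[K\log(2KT+1)]^{1/4}\sqrt{dT\log(1+T/d)}.
\]
These two upper bounds and Theorems~\ref{thm:catalog} and~\ref{thm:rule} give the following rates.

\begin{corollary}[Minimax rates]\label{cor:rates}
Let $2\le K\le d$ and $T\ge d^2$. Then
\[
\Rcat(d,K,N)=\widetilde\Theta(\sqrt{NT})\quad\text{for }d\le N\le dK^{1/4},
\qquad
\Rrule(d,K)=\widetilde\Theta(K^{1/4}\sqrt{dT}).
\]
\end{corollary}

\section{Conclusion and Open Problems}\label{sec:conclusion}
Control over availability is enough to remove the whole benefit of an exactly linear model on catalogs of up to $d^{5/4}$ actions. With arbitrary features, a public deterministic rule is as harmful as the strongest adaptive adversary. Both statements hold in the minimax sense and up to logarithmic factors.

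Two questions remain. First, we have not determined the rate for catalogs larger than $dK^{1/4}$. For $K=d$ and $N=d^2$, for example, the exponent of $d$ lies between $5/8$ and $3/4$. Second, we do not know what happens when both restrictions are imposed. The catalog adversary uses a mechanism that the learner does not know, and the known rule uses an unrestricted supply of feature vectors.

\appendix
\section{Related Work}\label{app:related}
\paragraph{Linear bandits with changing menus.}
The closest work is \citet{jin2026}. We borrow its outer structure: blocks containing one hidden good action, a product construction for large menus, and truncation of a Gaussian prior. The two ways of hiding the good action are different from the one used there. Sleeping bandits without features were studied by \citet{kleinberg2010}.

\paragraph{Regression with adaptive designs.}
\citet{vakili2021} asked whether online confidence intervals must widen with the effective dimension. \citet{lattimore2023} showed that they must in the worst case, \citet{lin2023} gave related lower bounds for estimating one coordinate, and \citet{hu2026} determined the worst-case width for kernels. These results concern one prediction or coefficient. They do not imply a regret lower bound, because a bandit learner can cheaply test a single doubtful action. We need many more than $d$ actions to be doubtful when they are offered.

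\paragraph{Misspecification, attrition and random codes.}
Nearly orthogonal vectors were used for misspecified lower bounds by \citet{du2020} and \citet{lsw2020}. Our explicit vectors are those of \citet{devore2007}. It is classical that attrition biases panel regressions \citep{hausman1979}, that feedback can destroy identification in the presence of individual effects \citep{chamberlain2022}, and that informative dropout can fit the observed data as well as random dropout \citep{molenberghs2008}. Lemma~\ref{lem:hide} is a quantitative, sequential construction in this spirit. The weighted Poisson code in Appendix~\ref{app:rule} is inspired by the Poisson functional representation of \citet{li2018}.

\section{Proof of the Lower Bounds}\label{app:theorems}
\subsection{Key Technical Lemmas}
\begin{lemma}[Catalog construction]\label{lem:catalog}
Let $m,M,L$ be positive integers, let $q$ be a power of two, and put $k=2Lq^2$. Suppose that $2Mmk\le d$, $T\ge d^2$, and
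\begin{equation}\label{eq:conditions}
q^2\ge2^{14}L^3\log(4mkL),\qquad L\ge32\log(16k).
\end{equation}
Then $\Rcat\bigl(d,(k+1)^m,ML(k+1)^m\bigr)\ge2^{-8}m\sqrt{MLkT}$.
\end{lemma}

\begin{lemma}[Rule construction]\label{lem:rule}
There are universal constants $r_0\in\mathbb N$ and $c_1>0$ with the following property. If $r\ge r_0$ is an integer, $8r^2\le d$ and $T\ge d^2$, then there are a rule with menus of size at most $2r^2+1$ and a finitely supported prior on $B_2^d$ under which every learner has expected regret at least $c_1\sqrt{rdT}$.
\end{lemma}

\begin{lemma}[Truncation]\label{lem:truncation}
Let $D\ge2$ and $\theta=(\rho Z,\beta)$, where $Z\sim\N(0,I_D)$ and $\|\beta\|_2^2\le D\rho^2\le1/16$ almost surely. For any learner and any menus in the unit ball,
$\EE[R_T\1_{\{\|\theta\|_2>1\}}]\le T\rho\,e^{-D/2}$.
\end{lemma}

\begin{lemma}[Baseline; cf.\ \citet{chu2011}]\label{lem:baseline}
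For $d\ge2$ and $T\ge d^2$, there are a fixed sequence of two-action menus in $\{e_1,\ldots,e_d\}$ and a finitely supported prior on $B_2^d$ under which every learner has expected regret at least $c_0\sqrt{dT}$, where $c_0>0$ is universal.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:catalog}}
\begin{proof}
Note that $\Rcat$ is nondecreasing in $K$ and $N$.

\textbf{Small menus.}
Put $\Lambda=\min\{N/d,(K/\log K)^{1/4}\}$ and $L=\lfloor\Lambda/64\rfloor$. If $L$ is below a large universal constant, Lemma~\ref{lem:baseline} gives \eqref{eq:small}. Otherwise take $m=1$ and let $q$ be the least power of two with $q^2\ge2^{17}L^3\log L$. Then
\[
k\le2^{20}L^4\log L\le K/16.
\]
For large $L$ we have $4kL\le L^8$, and both parts of \eqref{eq:conditions} hold. Let $M=\lfloor d/(2k)\rfloor\ge d/(4k)$. Then $k+1\le K$ and $ML(k+1)\le dL\le N$. Lemma~\ref{lem:catalog} gives regret at least $2^{-9}\sqrt{LdT}$. Since $L\ge\Lambda/128$, this proves \eqref{eq:small}.

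\textbf{Large menus.}
For bounded $d$, Lemma~\ref{lem:baseline} again suffices. For large $d$, set
\[
m=\left\lfloor\min\left\{\frac{\log K}{\log d},\frac d{\log^2d}\right\}\right\rfloor\ge1,
\qquad
L=\left\lfloor\frac1{64}\left(\frac d{m\log d}\right)^{1/4}\right\rfloor\ge\frac{(\log d)^{1/4}}{128}.
\]
Let $q$ be the least power of two with $q^2\ge2^{15}L^3\log d$. Then $k\le2^{18}L^4\log d\le d/(64m)$. Thus $4mkL\le d^2$, which gives the first part of \eqref{eq:conditions}. Also $k\le2^{46}L^8$, which gives the second part because $L$ is large. Let $M=\lfloor d/(2mk)\rfloor\ge d/(4mk)$. We have $(k+1)^m\le d^m\le K$ and $ML(k+1)^m\le dK\le N$. Lemma~\ref{lem:catalog} gives regret at least $2^{-9}\sqrt{mLdT}$, which proves \eqref{eq:large}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rule}}
\begin{proof}
If $K\ge8r_0^2$, apply Lemma~\ref{lem:rule} with $r=\lfloor\sqrt{K/8}\rfloor$. Otherwise apply Lemma~\ref{lem:baseline}, since a fixed sequence of menus is a rule.
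\end{proof}

\section{Proofs of the Lower Bound Lemmas}\label{app:lemmas}
\subsection{Proof of Lemma~\ref{lem:catalog}}\label{app:catalog}
Set
\begin{equation}\label{eq:parameters}
n=\left\lfloor\frac T{ML}\right\rfloor\ge\frac T{2ML},\qquad
\Delta^2=\frac{mk}{32n},\qquad
\sigma^2=\frac{\Delta^2}L,\qquad
p=\frac1{16L}.
\end{equation}
Time is divided into $M$ \emph{phases}, each consisting of $L$ \emph{blocks} of $n$ rounds. Any remaining rounds have menu $\{0\}$.

\paragraph{The catalog.}
Each phase has $m$ \emph{factors}, and each factor has its own $2k$ coordinates. This uses $2Mmk\le d$ coordinates. A factor has $k$ \emph{lines}, split into $2L$ \emph{groups} of $q^2$ lines. Line $i$ has a private coordinate vector $e_i$. Each group has $q^2$ further coordinates, indexed by $\FF_q^2$.

Fix distinct $\alpha_1,\ldots,\alpha_L\in\FF_q$, which is possible because $q\ge L$. Label the lines of each group by the pairs in $\FF_q^2$. For a line $i$ with label $(y,y')$, let $h_{b,i}$ be $q^{-1/2}$ times the indicator of the graph
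\[
\{(z,\ \alpha_bz^2+yz+y'):z\in\FF_q\},
\]
placed in the coordinates of its group. These are unit vectors. Distinct polynomials of degree at most two agree in at most two points, so
\begin{equation}\label{eq:coherence}
0\le h_{b,i}^\top h_{b',i'}\le2/q\qquad\text{whenever }(b,i)\ne(b',i').
\end{equation}
Vectors from different groups are orthogonal.

An action for block $b$ of a phase is a tuple $(i_1,\ldots,i_m)$, where $i_\ell$ is a line of the phase's $\ell$th factor or a null symbol $0$. Its feature vector is
\[
\frac1{\sqrt{2m}}\sum_{\ell:\,i_\ell\ne0}\bigl(e_{i_\ell}+h_{b,i_\ell}\bigr)\in B_2^d.
\]
The catalog consists of all these vectors. It is deterministic, contains $0$, and has at most $ML(k+1)^m$ elements.

\paragraph{The prior.}
Draw independent $u_i\sim\N(0,\sigma^2)$ for all lines. Independently in each factor $\ell$ of each phase, draw \emph{needles} $J_{1,\ell},\ldots,J_{L,\ell}$ in order. Here $J_{b,\ell}$ is uniform over the lines of those groups that contain no earlier needle. At least $k/2$ lines are eligible at each draw. Put
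\[
\theta=\sqrt2\Bigl(\sum_iu_ie_i+\Delta\sum_{\text{phases}}\sum_{b,\ell}h_{b,J_{b,\ell}}\Bigr).
\]
Each group has at most one needle. By \eqref{eq:coherence}, the action $(i_1,\ldots,i_m)$ of block $b$ therefore has mean
\begin{equation}\label{eq:mean}
\frac1{\sqrt m}\sum_{\ell:\,i_\ell\ne0}\bigl(u_{i_\ell}+s_{b,i_\ell}+\Delta\1_{\{i_\ell=J_{b,\ell}\}}\bigr),
\end{equation}
where the \emph{leaks} $s_{b,i}\in[0,2\Delta/q]$ are determined by the needles. Set $s_{0,i}=0$. The parameter $\theta$ determines $u$ and the needles, so a mechanism may use both.

Phases have disjoint coordinates and independent priors. We analyze one phase, conditional on everything before it, and write $J$ for its needles.

\paragraph{Menus and reviews.}
The mechanism maintains a set $S$ of \emph{live} lines, initially all $mk$ lines of the phase. Before each block, including the first, it \emph{reviews} the live lines one at a time in a fixed order. A line that has been used in more than $m/\sigma^2$ rounds is removed from $S$. Every other line undergoes a random \emph{test}, and is removed if it fails. Throughout block $b$, the menu consists of all actions for block $b$ whose entries are live or null. Let $\cH$ be the record of the phase so far, consisting of menus, actions, rewards and review outcomes.

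\paragraph{The reference experiment.}
The test is defined through an auxiliary experiment with the same learner and prior. It is specified by two changes: the leaks are deleted from \eqref{eq:mean}, and every test is passed independently with probability $e^{-p}$. This experiment need not be a linear bandit.

In the reference experiment, actions and reviews depend on $u$ only through the record. Hence, given $(J,\cH)$, the vector $u$ is Gaussian with precision matrix $\sigma^{-2}I+\sum_tg_tg_t^\top$. Here $g_t$ is $m^{-1/2}$ times the indicator of the lines used in round $t$. When line $i$ is tested, we can therefore write
\begin{equation}\label{eq:conditional}
u_i\mid J,\cH,u_{S\setminus\{i\}}\ \sim\ \N(a,\tau^2),
\qquad a=a(J,\cH,u_{S\setminus\{i\}}),\quad\tau=\tau(\cH),
\end{equation}
with $a$ and $\tau$ given by the Gaussian conditioning formulas. Conditioning also on the removed lines could only decrease the variance. Since line $i$ has been used at most $m/\sigma^2$ times, the $i$th diagonal entry of the precision matrix is at most $2\sigma^{-2}$. Thus
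\begin{equation}\label{eq:tau}
\tau^2\ge\sigma^2/2.
\end{equation}

\paragraph{The true experiment.}
Rewards now have the linear means \eqref{eq:mean}. Give each live line the \emph{value} $v_i=u_i+s_{b',i}$, where $b'$ is the number of tests it has passed. To test line $i$ before block $b$, the mechanism evaluates the functions in \eqref{eq:conditional} at $(J,\cH,v_{S\setminus\{i\}})$. It sets
\[
Z=\frac{v_i-a}\tau,\qquad\lambda=\frac{s_{b,i}-s_{b-1,i}}\tau,
\]
and lets the line pass with probability
\begin{equation}\label{eq:test}
\min\left\{1,\ e^{-p}\frac{\phi(Z+\lambda)}{\phi(Z)}\right\}.
\end{equation}
This uses only $\theta$, the past, and fresh randomness, so it is a valid mechanism.

In the reference experiment, set $v=u$. In either experiment, call $(\cH,S,v_S)$ the \emph{state}. The state does not include the values of removed lines.

\begin{lemma}[The leaks are invisible]\label{lem:hide}
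For every learner, every value of $J$, and every block, the laws of the state at the end of that block in the two experiments are within total variation distance $1/4$.
\end{lemma}
\begin{proof}
Fix $J$. Both experiments are Markov chains on states, with one step for each round and one for each pair of a block and a line. The initial laws agree. In a round of block $b$, both experiments give the chosen action the mean
\[
m^{-1/2}\sum_{\ell:\,i_\ell\ne0}\bigl(v_{i_\ell}+\Delta\1_{\{i_\ell=J_{b,\ell}\}}\bigr).
\]
So the transition kernels differ only at the $mkL$ review steps, and there only when a test is performed.

Consider a review step for line $i$. Let $\mathsf K$ and $\mathsf K'$ be its true and reference kernels, and let $\mu$ and $\mu'$ be the true and reference laws just before it. Markov kernels contract total variation, so
\begin{equation}\label{eq:hybrid}
\TV(\mu\mathsf K,\mu'\mathsf K')\le\TV(\mu,\mu')+\TV(\mu'\mathsf K,\mu'\mathsf K').
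\end{equation}
To bound the last term, draw the state from $\mu'$ and condition on $(\cH,S,v_{S\setminus\{i\}})$. Suppose a test is performed. By \eqref{eq:conditional}, $Z\sim\N(0,1)$. The step has two kinds of outcome: the line is removed, or it survives with a new value $a+\tau z$. Under $\mathsf K'$ we have $z=Z$, and survival has sub-probability density $e^{-p}\phi(z)$. Under $\mathsf K$ we have $z=Z+\lambda$, and by \eqref{eq:test} survival has sub-probability density
\[
\min\{\phi(z-\lambda),\ e^{-p}\phi(z)\}.
\]
In both cases the remaining mass is on the single outcome ``removed''. The total variation distance is therefore
\[
\int\bigl(e^{-p}\phi(z)-\phi(z-\lambda)\bigr)_+\,dz\le\PP\bigl(\lambda Z-\lambda^2/2<-p\bigr).
\]
By \eqref{eq:parameters}, \eqref{eq:tau} and \eqref{eq:conditions}, $\lambda^2\le8L/q^2\le p$. The last probability is zero if $\lambda=0$, and otherwise is at most
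\[
\PP(\lambda Z<-p/2)\le\exp\left(-\frac{p^2}{8\lambda^2}\right)
\le\exp\left(-\frac{q^2}{2^{14}L^3}\right)\le\frac1{4mkL}.
\]
Summing \eqref{eq:hybrid} over the review steps proves the claim.
\end{proof}

\paragraph{The learner misses the needle.}
Fix a block $b$ and a factor $\ell$. For a line $j$ of this factor, let $n_j$ be the number of rounds of the block in which $j$ is used. Let $\mathsf E$ be the event that, during the block, $J_{b,\ell}$ is live and every live line $i$ of the factor has $|v_i|\le\Delta/4$. Define
\[
G_{b,\ell}=(n-n_{J_{b,\ell}})\1_{\mathsf E}\in[0,n].
\]
This is a function of $J$ and the state at the end of the block. We first bound its mean in the reference experiment.

Condition on $u$, all needles of earlier blocks, the block-$b$ needles of the other factors, and the record through the reviews preceding block $b$. In the reference experiment this record does not involve the needles of block $b$ or later blocks. So $J_{b,\ell}$ is still uniform on its eligible set $E$, with $|E|\ge k/2\ge8$. Let $\PP_j$ be the law of the block when $J_{b,\ell}=j$. Let $\PP_0$ be its law when the needle term of factor $\ell$ is deleted. The chain rule for Gaussian rewards gives
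\[
\frac1{|E|}\sum_{j\in E}\KL(\PP_0\|\PP_j)
=\frac{\Delta^2}{2m|E|}\sum_{j\in E}\EE_0n_j
\le\frac{n\Delta^2}{mk}=\frac1{32}.
\]
By Pinsker's and Jensen's inequalities,
\[
\frac1{|E|}\sum_{j\in E}\EE_jn_j\le\frac n{|E|}+n\sqrt{\frac1{64}}\le\frac n4.
\]
Thus $\EE n_{J_{b,\ell}}\le n/4$.

The event $\mathsf E$ can fail in three ways.
\begin{itemize}
\item The needle's line was removed for overuse. At most $nL\sigma^2/m=k/32$ lines of the factor are overused, so this has probability at most $(k/32)/|E|\le1/16$.
\item The needle's line failed a test. The coins are independent of $J$, so this has probability at most $pL=1/16$.
\item Some line of the factor has $|u_i|>\Delta/4$. This has probability at most $2ke^{-L/32}\le1/8$.
\end{itemize}
Therefore $\EE G_{b,\ell}\ge n-n/4-n/4=n/2$ in the reference experiment. By Lemma~\ref{lem:hide}, $\EE G_{b,\ell}\ge n/4$ in the true experiment.

\paragraph{Adding the regrets.}
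The menu is a product over factors. By \eqref{eq:mean}, the regret of a round is thus a sum of $m$ nonnegative terms, one for each factor. On $\mathsf E$, any choice other than the needle makes the term of factor $\ell$ at least $\Delta/(2\sqrt m)$. Summing over phases, blocks and factors,
\[
\EE R_T\ge MLm\cdot\frac n4\cdot\frac\Delta{2\sqrt m}\ge\frac{T\sqrt m\,\Delta}{16}.
\]
It remains to restrict the prior to the unit ball. Take $D=Mmk\le d/2$ and $\rho^2=2\sigma^2$. By \eqref{eq:parameters}, $\sigma^2\le d/(32T)$, so $D\rho^2\le1/32$. The needle part of $\theta$ has squared norm $2MmL\Delta^2=MmL^2\rho^2\le D\rho^2$. By Lemma~\ref{lem:truncation}, the event $\{\|\theta\|_2>1\}$ contributes at most $T\rho e^{-D/2}\le T\Delta/32$. Hence every learner satisfies
\[
\EE\bigl[R_T\bigm|\|\theta\|_2\le1\bigr]\ge\frac{T\sqrt m\,\Delta}{32}\ge2^{-8}m\sqrt{MLkT},
\]
where the last step uses $\Delta^2\ge mkML/(32T)$. The supremum over $\theta\in B_2^d$ is at least this average, which proves Lemma~\ref{lem:catalog}.\qed

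\subsection{Proof of Lemma~\ref{lem:rule}}\label{app:rule}
Notation in this subsection is independent of the previous one. The term $o(1)$ tends to zero as $r\to\infty$, uniformly in all other quantities. Set
\[
M=\left\lfloor\frac d{8r^2}\right\rfloor\ge1,\qquad
n=\left\lfloor\frac T{9Mr^3}\right\rfloor\ge1,\qquad
\sigma^2=\frac1{8nr},\qquad\eta=2^{-12}.
\]
There are $M$ phases. Each has its own $r$ \emph{groups} of $r$ coordinates and consists of $r$ \emph{stages}, numbered $j=0,\ldots,r-1$. Unused coordinates of $\theta$ are zero, and any remaining rounds have menu $\{0\}$.

\paragraph{The codes and the prior.}
Let $\nu_0=\N(0,I_r)$. For each group, draw independently:
\begin{itemize}
\item a \emph{true point} $(U,W)\sim\nu_0\otimes\operatorname{Unif}[-r,r]$;
\item a Poisson process $\Pi$ of \emph{false points} on $\RR^r\times[-r,r]$, with finite intensity $\nu_0(du)\,e^w\,dw$.
\end{itemize}
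The group's part of $\theta$ is $\sigma U$. Its \emph{code} is the unordered finite set $\cC=\Pi\cup\{(U,W)\}$. All codes are given to both the rule and the learner. We fix their values at the end of the proof.

Mecke's formula \citep[Theorem~4.1]{last2017} states that a Poisson process with intensity $\mu$ satisfies $\EE\sum_{z\in\Pi}\psi(\Pi,z)=\int\EE\psi(\Pi\cup\{z\},z)\,\mu(dz)$ for $\psi\ge0$. The true point has density $e^{-w}/(2r)$ with respect to our intensity, so
\[
\EE\psi(\cC,(U,W))=\EE\sum_{(u,w)\in\Pi}\frac{e^{-w}}{2r}\,\psi(\Pi,(u,w)).
\]
Consequently, given $\cC$, the point $(u,w)\in\cC$ is true with probability proportional to $e^{-w}$.

\paragraph{The rule.}
Every action will lie in the coordinates of a single group. For a given group, let $y_j=\sigma\sum_tx_tY_t\in\RR^r$, where the sum is over the rounds before stage $j$ in which an action of that group was played. For $0\le j\le r$, define
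\[
\widehat u_j=\frac{y_j}{1+j/r},\qquad
\nu_j=\N\Bigl(\widehat u_j,\frac{I_r}{1+j/r}\Bigr),\qquad
f_j=\log\frac{d\nu_j}{d\nu_0},\qquad
\xi_j(u,w)=w-f_j(u).
\]
Stage $j$ has three steps.
\begin{enumerate}
\item \emph{Listing.} In each group of the phase, list the code points with $\xi_j\in[\log r,\log r+1]$. Assign to a listed point the unit vector $x(u)=(u-\widehat u_j)/\|u-\widehat u_j\|_2$. If the list has at most $2r$ points and $\sum x(u)x(u)^\top\preceq8I_r$, these vectors are the group's \emph{candidates}. Otherwise the group has no candidates in this stage.
\item \emph{Play.} For $\lfloor\eta r^2\rfloor n$ rounds, display $0$ together with all candidates that have been pulled fewer than $n$ times in this stage.
\item \emph{Completion.} For each group let $\Gamma=8nI_r-\sum_tx_tx_t^\top$, with the sum over its pulls in step~2. Then $0\preceq\Gamma\preceq8nI_r$. Display each of the $r$ columns of $(\Gamma/(8n))^{1/2}$ as a singleton menu for $8n$ rounds.
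\end{enumerate}
Given the codes, this is a deterministic function of the history. Its menus lie in the unit ball and have at most $2r^2+1$ elements. A stage has a deterministic length of at most $9nr^2$, so all stages fit in $T$ rounds. Over a full stage, each group of the phase has $\sum_tx_tx_t^\top=8nI_r$ exactly.

\paragraph{Two consequences of completion.}
First, the likelihood of $u$ after $j$ stages is proportional to $\exp(u^\top y_j-j\|u\|_2^2/(2r))$, and hence to $e^{f_j(u)}$. Neither the rule nor the learner contributes a likelihood factor. Given the codes and the history after $j$ stages, the probability that $z\in\cC$ is true is therefore
\begin{equation}\label{eq:posterior}
\pi_j(z)=\frac{e^{-\xi_j(z)}}{\sum_{z'\in\cC}e^{-\xi_j(z')}}.
\end{equation}

Second, the sums $\sum_tx_t\varepsilon_t$, taken over one stage and one group, are independent $\N(0,8nI_r)$ vectors, and they are independent of all true and false points. To see this, assign a deterministic vector to each pair of a stage and a group of its phase. Let $\lambda_t$ be the vector assigned to the stage of round $t$ and the group of $x_t$, with $\lambda_t=0$ if $x_t=0$. Conditionally on all points,
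\[
\EE\exp\Bigl(\mathrm i\sum_t\lambda_t^\top x_t\varepsilon_t+\frac12\sum_t(\lambda_t^\top x_t)^2\Bigr)=1,
\]
by successive conditioning. Completion makes the second sum deterministic, equal to $8n$ times the sum of the squared norms of the assigned vectors. This identifies the joint characteristic function.

It follows that the tuples $(U,W,\Pi,(y_j)_j)$ are independent across groups. Within a group, $W$, $\Pi$ and $(U,(y_j)_j)$ are independent. Given $U$, the increments $y_{j+1}-y_j$ are independent with law $\N(U/r,I_r/r)$. Hence $\nu_j$ is the law of $U$ given $y_0,\ldots,y_j$, without conditioning on the code.

\paragraph{False points.}
Fix a stage $j$ and condition on $(U,W,(y_{j'})_{j'})$. In the variables $(u,\xi)$ with $\xi=\xi_j$, the process $\Pi$ has intensity
\begin{equation}\label{eq:intensity}
\1_{\{|\xi+f_j(u)|\le r\}}\,\nu_j(du)\,e^\xi\,d\xi.
\end{equation}
The listed false points can thus be realized as a subset of a Poisson sample from $\nu_j$ with mean size $(e-1)r$. The directions $x(u)$ in that sample are independent and uniform on the sphere.

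With probability $1-o(1)$, there are fewer than $2r$ listed false points and they satisfy $\sum x(u)x(u)^\top\preceq7I_r$. For the matrix bound, write the directions as normalized columns of an $r\times2r$ standard Gaussian matrix. Its operator norm exceeds $(1+\sqrt2)\sqrt r+s$ with probability at most $2e^{-s^2/2}$ \citep[Corollary~5.35]{vershynin2012}. Take $s=0.1\sqrt r$, and note that all columns have squared norm at least $0.95r$ with probability $1-o(1)$.

A uniform unit vector $x$ satisfies $x^\top U>\|U\|_2/4$ with probability at most $e^{-r/32}$. Also $\|U\|_2\le1.2\sqrt r$ except with exponentially small probability. A union bound over the $r$ groups gives
\begin{equation}\label{eq:false}
\PP\bigl(\text{every false candidate of the stage has mean at most }0.3\,\sigma\sqrt r\bigr)=1-o(1).
\end{equation}

\paragraph{A true point is often displayed.}
Call a group \emph{regular} at stage $j$ if the following hold:
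\begin{enumerate}[label=(\alph*)]
\item it has fewer than $2r$ listed false points, and they satisfy $\sum x(u)x(u)^\top\preceq7I_r$;
\item $|f_j(U)|\le r/2$;
\item $x(U)^\top U\ge0.6\sqrt r$;
\item $\sum_{z\in\Pi}e^{-\xi_{j+1}(z)}\ge r/8$;
\item $f_{j+1}(U)-f_j(U)\le4$.
\end{enumerate}
We show that a group is regular with probability at least $3/4-o(1)\ge1/2$. Condition (a) was treated above. For (b),
\[
f_j(U)=\frac r2\log(1+j/r)-\frac{1+j/r}2\|U-\widehat u_j\|_2^2+\frac12\|U\|_2^2.
\]
The first term lies in $[0,0.35r]$. Each of the other two is, up to sign, half a $\chi_r^2$ variable. So (b) holds with probability $1-o(1)$ for every $0\le j\le r$.

For (c), write $x(U)^\top U=\|U-\widehat u_j\|_2+x(U)^\top\widehat u_j$. The first term is at least $0.7\sqrt r$ with probability $1-o(1)$. Since $x(U)$ is uniform and independent of $\widehat u_j$, the second term has second moment $\EE\|\widehat u_j\|_2^2/r\le1$. So (c) holds with probability $1-o(1)$.

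For (d), keep only the false points with $|f_{j+1}(u)|\le r/2$ and $\xi_{j+1}\in[0,r/2]$. By \eqref{eq:intensity} with $j+1$ in place of $j$, given $y_{j+1}$ their contribution has mean $\frac r2\,\nu_{j+1}(|f_{j+1}|\le r/2)$ and variance at most $\int_0^\infty e^{-\xi}d\xi=1$. The expectation of $\nu_{j+1}(|f_{j+1}|\le r/2)$ is $\PP(|f_{j+1}(U)|\le r/2)=1-o(1)$. Markov's and Chebyshev's inequalities now give (d) with probability $1-o(1)$.

For (e), let $X=f_{j+1}(U)-f_j(U)$. The formula for $f_j(U)$ gives
\[
\EE X=\frac r2\log\frac{r+j+1}{r+j}\le\frac12.
\]
Since $U\sim\nu_{j+1}$ given $y_0,\ldots,y_{j+1}$, we have $\EE e^{-X}=1$. Using $(-X)_+\le e^{-X-1}$, we obtain $\EE X_+\le1/2+1/e<1$. So (e) fails with probability at most $1/4$.

Call a group \emph{active} if it is regular and its true point is listed. Regularity does not involve $W$. Under (b), the values of $W$ for which the true point is listed form a unit interval inside $[-r,r]$. So each group is active with probability at least $1/(4r)$, and by independence
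\begin{equation}\label{eq:active}
\PP(\text{some group is active})\ge1-e^{-1/4}>0.22.
\end{equation}
In an active group, (a) ensures that $x(U)$ is a candidate, and by (c) its mean is at least $0.6\,\sigma\sqrt r$.

\paragraph{The learner rarely finds it.}
In an active group, (d), (e) and \eqref{eq:posterior} give
\[
\pi_{j+1}(U,W)\le\frac{e^4/r}{r/8}=\frac{8e^4}{r^2}.
\]
Let $\mathcal Z$ be the set of code points, over all groups, whose candidate is pulled $n$ times in the play step and whose weight $\pi_{j+1}$ is at most $8e^4/r^2$. Then $|\mathcal Z|\le\eta r^2$. The set $\mathcal Z$ is determined by the codes and the history at the end of the stage. Conditioning on these and using \eqref{eq:posterior},
\begin{equation}\label{eq:found}
\PP(\mathcal Z\text{ contains a true point})\le\EE\sum_{z\in\mathcal Z}\pi_{j+1}(z)\le8e^4\eta<0.11.
\end{equation}
Combine \eqref{eq:false}, \eqref{eq:active} and \eqref{eq:found}. For large $r$, with probability at least $0.1$, an action of mean at least $0.6\,\sigma\sqrt r$ is available throughout the play step, while $0$ and all false candidates have mean at most $0.3\,\sigma\sqrt r$. There are at most $r$ true candidates, and together they are pulled at most $rn$ times in this step. Regret is nonnegative in every round, so the stage has expected regret at least
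\[
0.1\cdot\bigl(\lfloor\eta r^2\rfloor-r\bigr)n\cdot0.3\,\sigma\sqrt r.
\]

\paragraph{Adding the stages and fixing the codes.}
There are $Mr$ stages, and $Mr^3n\ge T/18$. Hence $\EE R_T\ge2c_2T\sigma\sqrt r$ for a universal $c_2>0$ and all large $r$. The nonzero part of $\theta$ has marginal law $\N(0,\sigma^2I_D)$ with $D=Mr^2\le d/8$, and $D\sigma^2\le9D^2/(4T)\le1/16$. For large $r$, Lemma~\ref{lem:truncation} gives
\begin{equation}\label{eq:rule-final}
\EE\bigl[R_T\1_{\{\|\theta\|_2\le1\}}\bigr]\ge c_2T\sigma\sqrt r=\frac{c_2T}{\sqrt{8n}}
\ge c_2\sqrt{Mr^3T}\ge\frac{c_2}4\sqrt{rdT}.
\end{equation}
This holds for every learner that is given the codes. Apply it to the learner that, for each value of the codes, minimizes the conditional expectation of $R_T\1_{\{\|\theta\|_2\le1\}}$. Backward induction over the finite menus defines such a learner, measurably in the codes. Some value of the codes then makes this minimum at least the right-hand side of \eqref{eq:rule-final}.

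Fix that value. The rule is now deterministic, and the conditional prior is finitely supported. Conditioning this prior on $\{\|\theta\|_2\le1\}$ can only increase the bound. This proves Lemma~\ref{lem:rule}.\qed

\subsection{Proofs of Lemmas~\ref{lem:truncation} and~\ref{lem:baseline}}
\begin{proof}[Proof of Lemma~\ref{lem:truncation}]
If $\|\theta\|_2>1$, then $\|Z\|_2^2>15D$. Since $\EE e^{\|Z\|_2^2/4}=2^{D/2}$, this has probability at most $e^{-3D}$. We also have $R_T\le2T\|\theta\|_2$ and $\EE\|\theta\|_2^2\le2D\rho^2$. By Cauchy--Schwarz, the expectation in question is at most $2T\rho\sqrt{2D}\,e^{-3D/2}\le T\rho e^{-D/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:baseline}]
Let $B=\lfloor d/2\rfloor$ and $n=\lfloor T/B\rfloor\ge d$. For $b=1,\ldots,B$, display $\{e_{2b-1},e_{2b}\}$ for $n$ rounds, and repeat the last menu in any remaining rounds. Independently in each pair, give a uniformly chosen coordinate the value $1/(2\sqrt n)$ and the other the value zero. Then $\|\theta\|_2\le1$. Within a block, the two possibilities are at KL divergence $1/8$, and hence at total variation distance at most $1/4$. The worse action is therefore pulled at least $3n/8$ times on average. The expected regret is at least $3B\sqrt n/16\ge c_0\sqrt{dT}$.
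\end{proof}

\section{Proof of the Upper Bound}\label{app:upper}
\begin{proof}[Proof of Proposition~\ref{prop:ucb}]
Draw in advance an independent noise variable for the $s$th pull of each catalog action, and reveal it only when that pull occurs. This leaves the law of the interaction unchanged for every mechanism. Put $w_s=\sqrt{2\log(2NT^2)/s}$. With probability at least $1-1/T$, for every action and every $s\le T$, the average of its first $s$ noise variables has absolute value at most $w_s$.

On this event, every index is at least the corresponding mean. A pull of an action with $s\ge1$ earlier pulls therefore costs at most $2w_s$, and a first pull costs at most $2$. If action $x$ is pulled $T_x$ times in total, then
\[
R_T\le2N+4\sqrt{2\log(2NT^2)}\sum_{x\in\cX}\sqrt{T_x}\le2N+4\sqrt{2NT\log(2NT^2)}.
\]
The complementary event adds at most $2$ to the expectation. Since $2\le N\le T$, the claim follows.
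\end{proof}

\end{document}
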